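# A SHORT PROOF OF THE SEMILOCAL CONVERGENCE OF INEXACT NEWTON METHODS WITH QUADRATIC RESIDUAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a theorem of Argyros and George on the inexact Newton method in Banach spaces. The theorem assumes a quadratic residual control, weak Lipschitz and center-Lipschitz conditions, and a smallness condition at the initial point. We compare the residual with the step of the majorizing sequence instead of the step of the method. This removes the reverse estimates of the earlier proof and also permits smaller parameters. A version on restricted domains and explicit criteria under the Kantorovich and γ-conditions follow.

2020 *Mathematics Subject Classification*: 65J15, 65H10, 49M15.

*Key words and phrases*: inexact Newton method, semilocal convergence, majorizing sequence, weak Lipschitz condition.

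## 1. Introduction

Consider the equation

$$F(x)=0, \tag{1.1}$$

where $F$ is a continuously Fréchet differentiable map from a convex subset $D$ of a Banach space $X$ into a Banach space $Y$. The inexact Newton method [4] starts at $x_0\in D$ and solves each linearized equation only up to a residual $r_n$:

$$x_{n+1}=x_n+s_n,\qquad F'(x_n)s_n=-F(x_n)+r_n\qquad(n\ge0). \tag{1.2}$$

Throughout, $F'(x_0)$ has a bounded inverse, and we put

$$G:=F'(x_0)^{-1}F,\qquad e_n:=F'(x_0)^{-1}r_n,\qquad \alpha:=\|G(x_0)\|.$$

We assume that $\alpha>0$ and that, for some $\eta\ge0$,

$$\|e_n\|\le\eta\|G(x_n)\|^2\qquad(n\ge0). \tag{1.3}$$

Variable forcing terms $\eta_n$ are covered by taking $\eta=\sup_n\eta_n$.

Write $U(x_0,\rho)$ and $\bar U(x_0,\rho)$ for the open and closed balls, and fix $R>0$ with $U(x_0,R)\subseteq D$. Let $L_0\le L$ be positive, nondecreasing, integrable functions on $[0,R]$. For $0<\rho\le R$, the *weak Lipschitz condition* on $U(x_0,\rho)$ is

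$$\|G'(y)-G'(x)\|\le\int_0^{\|y-x\|}L(\|x-x_0\|+u)\,du\quad\text{if }\|x-x_0\|+\|y-x\|<\rho, \tag{1.4}$$

and the *center condition* is

$$\|G'(x)-I\|\le\int_0^{\|x-x_0\|}L_0(u)\,du\quad\text{if }\|x-x_0\|<\rho. \tag{1.5}$$

Under (1.4) one can always take $L_0=L$, but a smaller function is often available.

Condition (1.4) comes from Wang's work on Newton's method [9], and the separate use of a center condition follows Argyros [1]. Kantorovich-type theorems for (1.2) are given in [6, 7, 8]. Xu, Xiao and Liu [10] proved convergence under (1.3) and (1.4), and Argyros and Khattri [3] combined weak and center-weak Lipschitz conditions. Our subject is the sharpening of [10] by Argyros and George [2, Theorem 2.2], recalled below as Theorem 2.1.

The proof in [2] modifies that of [10], on which it relies for the frame of the induction and the behavior of the majorizing sequence $\{t_n\}$. It bounds $\|e_n\|$ by a multiple of $\|s_n\|^2$, so the step $s_n$ has to be estimated from below as well as from above. We observe that a bound by a multiple of $(t_{n+1}-t_n)^2$ is enough, and that the induction hypothesis already contains such a bound. This has three consequences.

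(a) No lower bound for $\|s_n\|$ and no upper bound for $\|G'(x_n)\|$ are needed.

(b) One inequality, (2.8) below, both identifies the limit of $\{t_n\}$ and controls the residual. The only tools are convexity, the Neumann series and the fundamental theorem of calculus.

(c) The special constants of [2] disappear from the proof. They are replaced by the two inequalities (2.6), which they satisfy.

The induction hypothesis itself is not new. It is the one in Ferreira and Svaiter's simplified proof of the Kantorovich theorem for the exact method [5]. Our contribution is the treatment of the quadratic residual; Remark 2.3 gives a closer comparison.

Section 2 contains the proof and the version on restricted domains. Section 3 derives explicit criteria.

## 2. Semilocal convergence

Given $\omega\ge1$, $\sigma\ge0$ and $0\le\lambda<1$, put $\beta:=\omega\alpha$ and define on $[0,R]$

$$\varphi(t):=\beta-(1-\lambda)t+\sigma t^2+\omega\int_0^tL(u)(t-u)\,du,$$

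$$\psi_0(t):=\beta-t+\omega\int_0^tL_0(u)(t-u)\,du.$$

The function $\varphi$ is strictly convex, because

$$\varphi'(t)=-(1-\lambda)+2\sigma t+\omega\int_0^tL(u)\,du \tag{2.1}$$

is strictly increasing. Let $d$ be any function on $[0,R]$ with

$$-\varphi'(t)\le d(t)\le1-\int_0^tL_0(u)\,du. \tag{2.2}$$

Since $L_0\le L$ and $\omega\ge1$, both $d=-\psi_0'$ and $d=-\varphi'$ qualify. The associated majorizing sequence is

$$t_0:=0,\qquad t_{n+1}:=t_n+\frac{\varphi(t_n)}{d(t_n)}. \tag{2.3}$$

In [2] it is assumed that $\eta<1$, and the parameters are

$$\omega=1+\sqrt\eta,\qquad \sigma=\sigma_0:=\frac{\eta(1+\sqrt\eta)\big(1+\int_0^RL_0(u)\,du\big)}{(1-\sqrt\eta)^2}. \tag{2.4}$$

For this choice $\varphi$ is the function called $\varphi_0$ there. Set

$$r_{\lambda,0}:=\sup\{t\in(0,R):\varphi'(t)\le0\},$$

$$b_{\lambda,0}:=(1-\lambda)r_{\lambda,0}-\sigma_0r_{\lambda,0}^2-\omega\int_0^{r_{\lambda,0}}L(u)(r_{\lambda,0}-u)\,du.$$

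We have corrected two misprints in [2]: $\sqrt u$ for $\sqrt\eta$ in $\sigma_0$, and an extra factor $u$ in the integral defining $r_{\lambda,0}$. The second is immaterial, since we use only that $r_{\lambda,0}\in(0,R]$. With the convention $1/0=\infty$, the theorem reads as follows.

**THEOREM 2.1** ([2, Theorem 2.2]). *Let $\eta<1$, choose the parameters (2.4) and $d=-\psi_0'$, and assume*

$$\beta\le\min\{1/\sqrt\eta,\ b_{\lambda,0}\}.$$

*Then $t^*:=\lim t_n$ exists. Assume also that $\bar U(x_0,t^*)\subseteq U(x_0,R)$ and that (1.4), (1.5) hold on $U(x_0,t^*)$. Then, for any residuals satisfying (1.3), the iterates (1.2) are well defined, lie in $\bar U(x_0,t^*)$, and converge to a solution $x^*\in\bar U(x_0,t^*)$ of (1.1), with*

$$\|x_{n+1}-x_n\|\le t_{n+1}-t_n,\qquad\|x_n-x^*\|\le t^*-t_n\qquad(n\ge0). \tag{2.5}$$

We prove this for all parameters satisfying (2.6) below, without the restriction $\eta<1$.

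**THEOREM 2.2.** *Let $d$ satisfy (2.2). Assume that*

$$\omega\ge1+\eta\alpha,\qquad\sigma\ge\eta/\omega, \tag{2.6}$$

*and that $\varphi(\tau)\le0$ for some $\tau\in(0,R]$. Let $t^*$ be the least zero of $\varphi$.*

(i) *The sequence (2.3) is well defined and increases strictly to $t^*$.*

(ii) *Assume that $\bar U(x_0,t^*)\subseteq D$ and that (1.4), (1.5) hold on $U(x_0,t^*)$. Then, for any residuals satisfying (1.3), the iterates (1.2) are well defined, lie in $U(x_0,t^*)$, converge to a solution $x^*\in\bar U(x_0,t^*)$ of (1.1), and satisfy (2.5).*

*Proof.* (i) The zero $t^*$ exists because $\varphi(0)>0\ge\varphi(\tau)$. For $0\le t<t^*$, strict convexity and (2.2) give

$$0<\varphi(t)<-\varphi'(t)(t^*-t)\le d(t)(t^*-t). \tag{2.7}$$

Thus on $[0,t^*)$ the function $\varphi$ decreases, $0<d\le1$, and $t<t+\varphi(t)/d(t)<t^*$. Hence $\{t_n\}$ is a strictly increasing sequence in $[0,t^*)$, and

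$$\varphi(t_n)=d(t_n)(t_{n+1}-t_n)\le t_{n+1}-t_n. \tag{2.8}$$

It follows that $\varphi(t_n)\to0$, so $t_n\to t^*$.

(ii) We prove by induction that

$$\|x_n-x_0\|\le t_n,\qquad\omega\|G(x_n)\|\le\varphi(t_n). \tag{2.9}$$

Both are equalities for $n=0$. Assume them for some $n$, write $x,s,e,t$ for $x_n,s_n,e_n,t_n$, and put $g:=\|G(x)\|$ and $h:=t_{n+1}-t_n$. The linear equation in (1.2) becomes $G'(x)s=e-G(x)$.

By (1.5) and (2.2), $\|G'(x)-I\|\le1-d(t)<1$. The Neumann series shows that $G'(x)$ has an inverse of norm at most $1/d(t)$, so $s$ is well defined. Also $g\le\alpha$, because $\varphi(t)\le\varphi(0)=\omega\alpha$. Therefore (1.3), (2.6) and (2.9) give

$$\|s\|\le\frac{g+\eta g^2}{d(t)}\le\frac{\omega g}{d(t)}\le\frac{\varphi(t)}{d(t)}=h. \tag{2.10}$$

In particular, $\|x_{n+1}-x_0\|\le\|x-x_0\|+\|s\|\le t_{n+1}<t^*$.

By (2.9) and (2.8) we have $\omega g\le h$. Hence, by (1.3) and (2.6),

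$$\omega\|e\|\le\omega\eta g^2\le\sigma(\omega g)^2\le\sigma h^2. \tag{2.11}$$

Now

$$G(x+s)=e+\int_0^1[G'(x+\theta s)-G'(x)]s\,d\theta.$$

Using (2.11), (1.4) and the monotonicity of $L$, and then (2.1), we obtain

$$\begin{aligned}
\omega\|G(x+s)\|&\le\sigma h^2+\omega h\int_0^1\!\!\int_0^{\theta h}L(t+u)\,du\,d\theta\\
&=h\int_0^1[\varphi'(t+\theta h)-\varphi'(t)]\,d\theta\\
&=\varphi(t+h)-\varphi(t)-\varphi'(t)h\ \le\ \varphi(t+h).
\end{aligned}$$

The last inequality holds because $-\varphi'(t)h\le d(t)h=\varphi(t)$. This completes the induction.

Summing (2.10) gives $\|x_m-x_n\|\le t_m-t_n$ for $m\ge n$. So $\{x_n\}$ converges to some $x^*\in\bar U(x_0,t^*)$, and (2.5) holds. Finally, (2.9) and $\varphi(t_n)\to0$ give $G(x^*)=0$. ∎

*Proof of Theorem 2.1.* We have $\eta\alpha\le\eta\beta\le\sqrt\eta=\omega-1$ and $\sigma_0\ge\eta\ge\eta/\omega$, which is (2.6). Moreover, $\varphi(r_{\lambda,0})=\beta-b_{\lambda,0}\le0$. Apply Theorem 2.2 with $d=-\psi_0'$. ∎

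**REMARK 2.3.** In place of the single line (2.11), the argument of [2] bounds $\|G'(x_n)\|$ from above, deduces the reverse estimate

$$\|G(x_n)\|\le\frac{1+\int_0^RL_0(u)\,du}{1-\sqrt\eta}\,\|s_n\|,$$

and inserts it into (1.3). This is the source of the restriction $\eta<1$ and of the form of $\sigma_0$. The substitution actually produces the square of $1+\int_0^RL_0$, whereas $\sigma_0$ contains the first power. Theorem 2.2 covers both constants, so the smaller, printed one is valid.

For a fixed relative residual tolerance, Ferreira and Svaiter [6] carry a second scalar sequence that records the accumulated errors, and obtain bounds in terms of a different majorizing sequence. An inequality of the type (2.8) is used to control that second sequence in the proof of Lemma 4.2 of the arXiv version. Here (2.8) lets the term $\sigma t^2$ absorb the residual, so no second sequence is needed.

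We turn to restricted domains. Keep the parameters (2.4), and let $L_1\ge L_0$ be positive, nondecreasing and integrable on $[0,R]$. Define $\varphi_1$ and $b_{\lambda,1}$ in the same way as $\varphi$ and $b_{\lambda,0}$, with $L_1$ in place of $L$. For $0<r\le R$ put

$$\rho_0(r):=\sup\Big\{t\in[0,r]:\int_0^tL_0(u)\,du<1\Big\}.$$

The next statement is [2, Theorem 2.4], with the two corrections explained in Remark 2.5.

**THEOREM 2.4.** *Let $\eta<1$ and $\beta\le\min\{1/\sqrt\eta,b_{\lambda,1}\}$, and let $t^*$ be the least zero of $\varphi_1$. Assume that $\bar U(x_0,t^*)\subseteq U(x_0,R)$. Assume also that, for some $r\in[t^*,R]$, conditions (1.4) with $L_1$ in place of $L$ and (1.5) hold on $U(x_0,\rho_0(r))$. Then each of the two sequences defined by $t_0=0$ and*

$$t_{n+1}=t_n-\frac{\varphi_1(t_n)}{\psi_0'(t_n)}\qquad\text{or}\qquad t_{n+1}=t_n-\frac{\varphi_1(t_n)}{\varphi_1'(t_n)}$$

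*increases to $t^*$, and the conclusions of Theorem 2.2(ii) hold with either of them.*

*Proof.* As in the proof of Theorem 2.1, (2.6) holds and $\varphi_1$ has a zero in $(0,R]$. By (2.7) and (2.2), applied with $L_1$, we have $\int_0^tL_0(u)\,du<1$ for all $t<t^*$. Hence $t^*\le\rho_0(r)$, and Theorem 2.2 applies with $L_1$ in place of $L$ and with $d=-\psi_0'$ or $d=-\varphi_1'$. ∎

**REMARK 2.5.** Two details of the printed statement of [2, Theorem 2.4] are false in general, and we do not claim them.

First, the denominator of the first sequence is printed as $\varphi_0'$, which we read as $\psi_0'$. To see that a correction is needed, take $F(x)=3/8-x+x^2/2$ on $\mathbb R$, with $x_0=0$, $R=1$, $\eta=\lambda=0$, $L_0=L_1=1$ and $L=4/3$. The printed recursion gives $0,\ 3/8,\ 33/64$. It has then passed $t^*=1/2$, and its next increment is negative, so it cannot bound $\|x_3-x_2\|$.

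Second, the increments of the first sequence are said to be at most those of the second. As the sequences have the same starting point and the same limit, this would force them to coincide. For $\lambda>0$ they do not, since their values of $t_1$ are $\beta$ and $\beta/(1-\lambda)$. Theorem 2.4 shows that each of them nevertheless majorizes $\{x_n\}$.

## 3. Special cases and applications

In this section we apply Theorem 2.2 with

$$\lambda=0,\qquad\omega=1+\eta\alpha,\qquad\sigma=\eta/\omega.$$

**3.1. Special case: Newton's method.** For $\eta=0$ we have $\varphi(t)=\alpha-t+\int_0^tL(u)(t-u)\,du$, the majorizing function of [9]. With $d=-\varphi'$, line (2.11) is vacuous and the proof reduces to the known argument for the exact method, as in [5].

**3.2. Application: Kantorovich-type condition.** If $L$ is constant, then $\varphi(t)=\omega\alpha-t+(\eta/\omega+\omega L/2)t^2$. This polynomial has a real zero exactly when

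$$q:=2L\alpha(1+\eta\alpha)^2+4\eta\alpha\le1, \tag{3.1}$$

and its least zero is then $t^*=2\omega\alpha/(1+\sqrt{1-q})$. Thus (3.1) guarantees convergence, provided $t^*<R$ and (1.4) holds on $U(x_0,t^*)$. For $\eta=0$ it is Kantorovich's condition $2L\alpha\le1$.

For example, let $F(x)=\alpha-x+x^2/2$ on $\mathbb R$, with $x_0=0$, $R=L_0=L=1$ and $\eta=1/4$. Criterion (3.1) and $t^*<1$ hold for all $0<\alpha\le3/10$. The parameters (2.4) are $\omega=3/2$ and $\sigma_0=3$, and with them $\varphi$ has a zero only if $\alpha\le2/45$.

**3.3. Application: γ-condition.** Let $\gamma>0$, and let $F$ be twice continuously differentiable on $U(x_0,1/\gamma)\subseteq D$, with

$$\|G''(x)\|\le\frac{2\gamma}{(1-\gamma\|x-x_0\|)^3}.$$

Integration along segments gives (1.4) and (1.5) with $L_0(u)=L(u)=2\gamma/(1-\gamma u)^3$, for any $\rho\le R<1/\gamma$. Put $a:=\sqrt{\sigma+\omega\gamma}$ and $c:=\sqrt{a^2+\gamma}$. Then

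$$\varphi(t)=\beta-t+\sigma t^2+\frac{\omega\gamma t^2}{1-\gamma t}\le\beta-t+\frac{a^2t^2}{1-\gamma t}.$$

Take $R=\tau:=1/(c(a+c))$. Then $1-\gamma\tau=a/c>0$, and at $t=\tau$ the right side equals $\beta-(a+c)^{-2}$. Hence Theorem 2.2 applies whenever

$$\alpha(1+\eta\alpha)(a+c)^2\le1. \tag{3.2}$$

For $\eta=0$ this is the classical criterion $\alpha\gamma\le3-2\sqrt2$ (see [9]).
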